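# Tight Rates in Outlier Detection with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Outliers must often be picked out of a large batch with no labeled outlier to learn from, and with a guarantee on the fraction of false alarms. Conformal methods give such a guarantee for any learned detector, but how much power must be lost in learning the detector has remained open. We study this question for a class of VC dimension $d$, given $n$ normal reference points and $m$ test points of which a fraction $\pi$ are outliers, at false discovery rate level $\alpha$. We show the following:

- For fixed $\alpha$, the minimax loss of power is of order $\sqrt{d\log(1/\pi)/(\pi\min\{n,m\})}$. When $n\asymp m$, about $d\log(1/\pi)$ outliers are thus necessary and sufficient, where earlier guarantees required $\sqrt{dm}$. When $\alpha$ is small, an exponent $2/3$ appears without any margin assumption.

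- One procedure, with no tuning parameter and exact finite-sample validity, attains these rates. For $n\ge m$ our bounds match up to universal constants in all five parameters. For $n<m$ they match up to the square root of a logarithm, in a single term that does not involve $d$.

## 1 Introduction

In fraud screening or intrusion detection, an analyst holds a reference sample known to be normal, together with a batch of test points of which a few are outliers. Every alarm triggers a costly follow-up. The task is then:

$$
\begin{aligned}
&\text{Maximize the expected fraction of outliers that are flagged,}\\
&\text{while the expected fraction of false alarms among flagged points stays below }\alpha .
\end{aligned}
$$

The constrained quantity is the *false discovery rate* (FDR) of Benjamini and Hochberg (1995). It is now well understood how to meet the constraint in finite samples. The objective is much less understood. The detector must be learned from the same batch on which it is used, where the outliers are heavily diluted, and it must operate at a false-positive rate of order $\alpha\pi$. We ask how close a valid procedure can come to the best rule in a class $\mathcal H$, when that rule is chosen with full knowledge of the distributions.

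We first observe that the problem differs from Neyman-Pearson classification because its constraint is a ratio. If two rules perform equally well, a suitable random choice between their union and their intersection keeps the same FDR and can have more power (Proposition 3.1). Uncertainty about the best rule therefore comes with a gain that offsets part of its cost.

Our first main result, Theorem 4.2, is a minimax lower bound with three terms. They are the cost of verifying the constraint for one given rule, of choosing among rules that are almost tied, and of telling clusters of outliers from chance clusters of normal points. The second term carries the exponent $2/3$, and the third dominates when $\alpha$ is fixed.

Our second main result, Theorem 4.7, shows that these rates are attained without knowledge of $\pi$, $d$ or the distributions. The procedure bags a constrained empirical risk minimizer, shrinks the out-of-bag votes until they are calibrated, and reports a random level set of the votes.

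### 1.1 Related Work

FDR control for outlier detection through conformal $p$-values is due to Bates et al. (2023). The closest work to ours is that of Marandon et al. (2024), whose procedure AdaDetect remains valid when its score is trained on the test batch. Their power analysis for VC classes (Theorem 5.1) builds on the reduction to Neyman-Pearson classification of Blanchard et al. (2010). For $n\asymp m$, and under side conditions on the comparator, it bounds the loss of power by order $\pi^{-1}\sqrt{d/m}$. At fixed $\alpha$ our rate is smaller by a factor $\sqrt{\pi\log(1/\pi)}$. Gazin et al. (2024) bound the realized proportion of false discoveries for such learned scores.

Lower bounds are known when no detector has to be learned. Mary and Roquain (2022) study how many reference points are needed to imitate an oracle with a given score, and Abraham et al. (2024) treat sparse sequence models. For VC classes with labeled outliers, Scott et al. (2009) give upper bounds under FDR criteria, and Kalan and Kpotufe (2023, 2024) give minimax rates under a Type-I constraint. We use the paired-point construction of the latter in Appendix C.2. We know of no earlier minimax rate for the present problem.

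Our procedure borrows several ideas. The calibration step is a form of full conformal inference (see Lee et al., 2025), and it compares each point with a leave-one-out estimate of the number of discoveries, as in Fithian and Lei (2022). Randomization was used to gain power under FDR control by Xu and Ramdas (2023). Heller and Rosset (2021) showed that optimal policies for the FDR differ from those for its population analogue. Bagging removes logarithms in PAC learning (Larsen, 2023), and we group points by their votes as in Aden-Ali et al. (2024). Bousquet and Zhivotovskiy (2021) obtain fast rates without margin conditions from a reject option, which plays a role similar to our Proposition 3.1.

## 2 Setup

### 2.1 False Discovery Rate Control

We observe reference points $Y_1,\dots,Y_n$ and test points $X_1,\dots,X_m$. The test indices split into an unknown set $I_0$ of normal points and its complement $I_1$ of outliers. A procedure returns a possibly randomized set $R\subset[m]$. Write $\mathrm{FDP}=|R\cap I_0|/\max\{|R|,1\}$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

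**Definition 2.1.** A procedure is **valid** at level $\alpha$ if $\mathrm{FDR}\le\alpha|I_0|/m$ for every $I_0$ and every law under which $Y_1,\dots,Y_n,(X_i)_{i\in I_0}$ are exchangeable given $(X_i)_{i\in I_1}$.

This is the guarantee that Marandon et al. (2024) establish for AdaDetect.

### 2.2 Learning Setup

**Population Setup.** Let $\mu_0$ and $\mu_1$ be arbitrary laws for normal points and outliers. For $\alpha,\pi\in(0,1/2]$, put

$$\mu=(1-\pi)\mu_0+\pi\mu_1,\qquad s=\pi m,\qquad q=\alpha(1-\pi).$$

We write $\nu(f)=\int f\,d\nu$. Let $\mathcal H$ be a class of $0$-$1$ functions, taken countable to avoid measurability issues. With $\mathrm{Fdr}(h)=(1-\pi)\mu_0(h)/\mu(h)$, the benchmark is

$$\beta^*=\sup\{\mu_1(h):h\in\mathcal H,\ \mathrm{Fdr}(h)\le q\},$$

where $0/0=0$ and $\sup\emptyset=0$. The constraint is equivalent to $\mu_0(h)\le\alpha\mu(h)$.

**Finite-Sample Setup.** The $Y_j$ are i.i.d. from $\mu_0$. Independently, each test point is an outlier drawn from $\mu_1$ with probability $\pi$, and is drawn from $\mu_0$ otherwise. A valid procedure then has $\mathrm{FDR}\le q$, so the procedure and the benchmark are held to the same level. The **excess error** is

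$$\mathcal E(R)=\Big(\beta^*-\tfrac1s\,\mathbb E|R\cap I_1|\Big)_+ .$$

Throughout, $c,C$ and the constants hidden in $\lesssim$ are universal.

## 3 Curvature of the Population Problem

We measure how undecided a value $u\in[0,1]$ is by $\omega(u)=\min\{u,1-u\}^{5/6}$. Since $|\omega(u)-\omega(u')|\le|u-u'|^{5/6}$, comparing $|u-u'|$ with $(\gamma/\eta)^6$ gives

$$\gamma\,\omega(u)\le\gamma\,\omega(u')+\eta|u-u'|+\eta^{-5}\gamma^6\qquad\text{for all }\gamma,\eta>0.\tag{3.1}$$

**Proposition 3.1.** *Let $\nu_0,\nu_1$ be finite measures with sum $\nu$. Let $f$ take values in $[0,1]$, and put $A_u=\{f>u\}$. Then*

$$\int_0^1\nu_1(A_u)\,\nu(A_u)\,du\ \ge\ \nu_1(f)\,\nu(f)+\tfrac12\,\nu_1(\omega\circ f)^2 .$$

*Proof.* The functions $x_u=\nu_1(A_u)$ and $v_u=\nu_0(A_u)$ are nonincreasing, with integrals $\nu_1(f)$ and $\nu_0(f)$. Chebyshev's integral inequality gives $\int x_uv_u\ge\nu_1(f)\nu_0(f)$. Since $\int\omega'=0$,

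$$\nu_1(\omega\circ f)=\int_0^1\omega'(u)\,\big(x_u-\nu_1(f)\big)\,du .$$

As $\int(\omega')^2\le2$, Cauchy-Schwarz gives $\int x_u^2\ge\nu_1(f)^2+\frac12\nu_1(\omega\circ f)^2$. Add the two inequalities. ∎

**Example 1.** Suppose $h,h'$ have the same power and $\mathrm{Fdr}(h)=\mathrm{Fdr}(h')=q$. Let $f=(h+h')/2$, whose level sets are their union and their intersection. Draw $u$ with density $\mu(A_u)/\mu(f)$. The mean of $\mathrm{Fdr}(A_u)$ is still $q$. By Proposition 3.1 and $\mu(f)\le2\pi$, the mean power increases by at least $w^2/16$, where $w=\mu_1(h\ne h')$.

Comparing these two rules from $s$ outliers incurs an error of about $\sqrt{w/s}$. This exceeds the gain only if $w\lesssim s^{-1/3}$, in which case both are at most of order $s^{-2/3}$. This is the source of the exponent $2/3$ below.

## 4 Finite-Sample Results

### 4.1 The Rate

Define

$$\rho=\frac1{\pi m}+\frac1{\alpha\pi n},\qquad L=\log\frac1{\alpha\pi},\qquad \kappa=\min\Big\{\frac nm,\ \sqrt{\frac{dL}{\alpha s\,(1+m/n)}}\Big\},\qquad \chi=\frac{dL}{s\log(1+\kappa)} .$$

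The rate will be $\sqrt\rho+(d\rho)^{2/3}+\chi$. Since $\log(1+\kappa)\le\kappa$,

$$s\chi\ge\frac{dLm}{n},\qquad s\chi\ge\sqrt{\alpha s\,dL\,(1+m/n)},\qquad\chi\ge\alpha\kappa.\tag{4.1}$$

### 4.2 Minimax Lower Bound

**Definition 4.1.** A class $\mathcal H$ is **$d$-rich** if there is an infinite set on which every subset of size at most $d$ is the trace of some $h\in\mathcal H$.

Examples are the sets of at most $d$ integers, unions of $d$ intervals, and halfspaces in $\mathbb R^{2d}$ (through the moment curve). Their VC dimensions are $d$, $2d$ and $2d+1$.

**Theorem 4.2 (Minimax lower bound).** *There is a universal $c_0>0$ such that the following holds. Let $\mathcal H$ be $d$-rich with $d\ge2$, and let $\alpha\le1/10$, $\pi\le c_0$ and $s\ge1/c_0$. Every valid procedure satisfies*

$$\sup_{\mu_0,\mu_1}\mathcal E(R)\ \gtrsim\ \min\Big\{1,\ \sqrt{\rho/\ell}+(d\rho)^{2/3}+\chi\Big\},$$

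*where $\ell=1$ if $n\ge m$, and $\ell=\log(e+1/\rho)$ otherwise.*

**Remark 1.** The procedure may know $\pi$ and need not use rules from $\mathcal H$. For the last two terms, we only use that $\mathrm{FDR}\le q$ in the model of Section 2.2.

### 4.3 Adaptive Rates

Let $\mathcal F$ be the convex hull of $\mathcal H$ and the constant functions $0$ and $1$. Our **base learner** receives multisets $T$ of reference points and $B$ of test points. It sets

$$\mathsf c(f)=\frac{2m}{n+1}\sum_{z\in T}f(z),\qquad \mathsf b(f)=2\sum_{x\in B}f(x),$$

$$V(k)=\max\{\mathsf b(f):f\in\mathcal F,\ \mathsf c(f)\le\alpha k\},\qquad\Gamma(k)=k-4\big(k-V(k)\big)_+,\qquad K=\max_{k\ge0}\Gamma(k).$$

It returns $K$ and some $\hat f\in\mathcal F$ with $\mathsf c(\hat f)\le\alpha K$ and $\mathsf b(\hat f)=\min\{V(K),K\}$, chosen by a fixed rule that depends only on the two multisets. Note that $K$ is the maximum value of $\Gamma$, not its maximizer. This makes it monotone in the data.

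**Lemma 4.3.** *(a) We have $\Gamma(K)\ge0$, and $\Gamma(K)\ge k-8(k-V(k))_+$ for all $k\ge0$.*

*(b) Neither deleting a point from $B$ nor adding a point to $T$ can increase $K$. Together they decrease it by at most $8\rho s$.*

To **bag** a dataset, we keep each of its points independently with probability $1/2$ and run the base learner on the kept points. The *in-bag vote* $f_j^+$ and the *out-of-bag vote* $f_j^-$ of a data point $z_j$ are the means of $\hat f(z_j)$ given that $z_j$ is kept and dropped, respectively. Put $\bar f_j=(f_j^++f_j^-)/2$. We shrink votes by the map

$$\tau_\gamma(u)=\big(u-\gamma\,\omega(u)-\gamma^2u\big)_+,\qquad\gamma\in[0,1],$$

which is the identity at $\gamma=0$ and vanishes at $\gamma=1$.

> **Algorithm 1**
>
> 1. Bag the data, and let $\bar k$ be the mean of $K$.
> 2. For each $i\in[m]$, move $X_i$ from the test sample to the reference sample and bag the resulting dataset, keeping the constants in $\mathsf c$ and $\mathsf b$ unchanged. Let $k_i$ be the mean of $K$, and let $g_1^\pm,\dots,g_{n+1}^\pm$ be the votes of $Y_1,\dots,Y_n,X_i$. Let $\gamma_i$ be the smallest $\gamma\in[0,1]$ such that
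> $$\sum_{j=1}^{n+1}\tau_\gamma(g_j^-)\le t_i:=\frac{(n+1)\alpha k_i}{m},$$
> and set $\psi_i=\tau_{\gamma_i}(g^-_{n+1})$.
> 3. Let $R_u=\{i:\psi_i>u\}$ and $Z=\max\{\bar k,\sum_i\psi_i\}$. Return $R_u$, with $u\in(0,1)$ drawn from the sub-probability density $|R_u|/Z$. With the remaining probability, return $\emptyset$.

From now on, $f_i^\pm$ denote the votes of $X_i$ in Step 1. The definitions and Lemma 4.3(b) give

$$g^-_{n+1}=f_i^-,\qquad\sum_jg_j^+\le t_i,\qquad\bar k-8\rho s\le k_i\le\bar k.\tag{4.2}$$

Moreover, $\bar b:=\sum_if_i^+$ is the mean of $\mathsf b(\hat f)$ in Step 1, so $\bar b\le\bar k$.

The next three lemmas assume that $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. All four lemmas are proved in Appendices A and B.

**Lemma 4.4.** *Bag any dataset, let $A$ be a set of at most $N$ of its points, and put $D=\sum_{j\in A}|f_j^+-f_j^-|$. Then*

*(a) $D\lesssim\sqrt{d\sum_{j\in A}\omega(\bar f_j)}$;*

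*(b) $D\lesssim\sqrt{dL(y+\alpha\pi N)}+dL$, where $y=\min\{\sum_Af_j^+,\sum_Af_j^-\}$.*

**Lemma 4.5.** *For every dataset and every $i$, $\gamma_i^3\,t_i\lesssim d$.*

**Lemma 4.6.** *Let $\Psi_0=\sum_{i\in I_0}\psi_i$ and $D_0=\big(\sum_{i\in I_0}f_i^+-\Psi_0\big)_+$. In the model of Section 2.2, if $d\rho\le1$, then*

$$\mathbb E\Psi_0\le q\,\mathbb E\bar k,\qquad\mathbb ED_0\lesssim\big(\chi+(d\rho)^{2/3}\big)\big(s+\mathbb E\bar k\big).$$

**Theorem 4.7.** *Algorithm 1 is valid at level $\alpha$ for every class $\mathcal H$. If $\mathcal H$ has VC dimension at most $d$, then for all $n,m,\pi,\mu_0,\mu_1$,*

$$\mathcal E(R)\ \lesssim\ \min\Big\{1,\ \sqrt\rho+(d\rho)^{2/3}+\chi\Big\}.$$

*Proof.* **Validity.** Given the data, the mean of the FDP is

$$\int_0^1\frac{|R_u\cap I_0|}{Z}\,du=\frac{\Psi_0}{Z}\le\sum_{i\in I_0}\frac{\psi_i}{k_i},$$

where $\psi_i=0$ whenever $k_i=0$. Fix $i\in I_0$. The points $Y_1,\dots,Y_n,X_i$ are exchangeable given the other test points. Permuting them permutes the votes $g_j^-$ and leaves $k_i$ and $\gamma_i$ unchanged. Hence

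$$\mathbb E\frac{\psi_i}{k_i}=\mathbb E\frac{\sum_j\tau_{\gamma_i}(g_j^-)}{(n+1)k_i}\le\frac\alpha m,$$

which proves validity.

**True discoveries given the data.** Put $\varepsilon=(d\rho)^{2/3}$. Since $\mathcal E\le1$, we may assume that $\varepsilon+\chi$ is below a small universal constant. Let $W$ be the mean of $|R\cap I_1|$ given the data and $I_1$. We claim that

$$W\ge\bar k-2(\bar k-\bar b)-\Psi_0-2D_0-C\varepsilon\,(s+|I_1|+\bar k).\tag{4.3}$$

This is trivial if $\bar k\le\varepsilon s$, so assume $\bar k>\varepsilon s$. Let $\Psi=\sum_i\psi_i$ and $\Omega=\sum_{i\in I_1}\omega(\psi_i)$. Proposition 3.1, applied to the counting measures of $I_0$ and $I_1$, gives

$$W\ge\frac{(\Psi-\Psi_0)\Psi+\Omega^2/2}{Z}\ge\bar k-2(\bar k-\Psi)_+-\Psi_0+\frac{\Omega^2}{2Z}.$$

This proves (4.3) if $\Psi\ge\bar k$. Otherwise $Z=\bar k$. Put

$$e_i=|f_i^+-f_i^-|+(f_i^--\psi_i),\qquad D_1=\sum_{i\in I_1}e_i .$$

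Since $\bar b-\Psi\le D_0+D_1$, it remains to bound $2D_1-\Omega^2/(2\bar k)$.

As $\rho$ is small, $\bar k>\rho^{2/3}s\ge16\rho s$, so $k_i\ge\bar k/2$ by (4.2). Lemma 4.5 then shows that, for all $i$ and a universal $C_1\ge1$,

$$\gamma_i\le\gamma:=(C_1d\rho s/\bar k)^{1/3}.$$

From $\bar k>\varepsilon s$ we get $\gamma^6\lesssim\varepsilon$, and in particular $\gamma\le1/2$. Lemma 4.4(a), the AM-GM inequality and the definition of $\tau$ give

$$D_1\le\frac{Cd}{\gamma}+\gamma\sum_{I_1}\omega(\bar f_i)+\gamma\sum_{I_1}\omega(f_i^-)+\gamma^2\sum_{I_1}f_i^- .$$

Both $\bar f_i$ and $f_i^-$ lie within $e_i$ of $\psi_i$. By (3.1) with $\eta=1/4$, each of the two middle terms is at most $\gamma\Omega+D_1/4+C\gamma^6|I_1|$. The last term is at most $\gamma^2(\bar k+D_1)\le\gamma^2\bar k+D_1/4$. Also $d/\gamma\le\gamma^2\bar k$. Rearranging,

$$D_1\lesssim\gamma\Omega+\gamma^2\bar k+\varepsilon|I_1|.$$

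Maximizing over $\Omega$ gives $2D_1-\Omega^2/(2\bar k)\le C(\gamma^2\bar k+\varepsilon|I_1|)$. Finally, $\gamma^2\bar k\lesssim\varepsilon s^{2/3}\bar k^{1/3}\le\varepsilon(s+\bar k)$, which proves (4.3).

**Taking expectations.** Let $K$ and $\hat f$ be those of Step 1, with expectations now also over the subsample. Since $\Gamma(K)=4\mathsf b(\hat f)-3K\ge0$, Lemma 4.6 gives

$$\tfrac34\,\mathbb E\bar k\le\mathbb E\bar b\le s+\mathbb E\Psi_0+\mathbb ED_0\le s+\tfrac12\,\mathbb E\bar k+\tfrac18\,(s+\mathbb E\bar k).$$

As $\bar k$ is bounded, it follows that $\mathbb E\bar k\le9s$. Using (4.3), Lemma 4.6 and $2\le4(1-q)$, we obtain

$$\mathbb E|R\cap I_1|\ge(1-q)\,\mathbb E\,\Gamma(K)-Cs(\varepsilon+\chi).\tag{4.4}$$

**Comparison with the benchmark.** Take any $h\in\mathcal H$ with $\mu_0(h)\le\alpha\mu(h)$. Mixing $h$ with the constant $1$ gives an $f^*\in\mathcal F$ with $f^*\ge h$ and $\mu_0(f^*)=\alpha\mu(f^*)$. Put $k^*=m\mu(f^*)$. Then

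$$(1-q)k^*=s\mu_1(f^*)\ge s\mu_1(h),\qquad k^*\le2s .$$

Scaling $f^*$ down until it is feasible for $V(k^*)$ shows that

$$\big(k^*-V(k^*)\big)_+\le\big(k^*-\mathsf b(f^*)\big)_++\alpha^{-1}\big(\mathsf c(f^*)-\alpha k^*\big)_+ .$$

Here $\mathsf b(f^*)$ has mean $k^*$ and variance at most $2k^*$, while $\mathsf c(f^*)$ has mean at most $\alpha k^*$ and variance at most $2\alpha k^*m/n$. The right side therefore has mean at most $Cs\sqrt\rho$. By Lemma 4.3(a), $\mathbb E\,\Gamma(K)\ge k^*-Cs\sqrt\rho$. Substitute this in (4.4) and take the supremum over $h$. ∎

**Corollary 4.8.** *Under the conditions of Theorem 4.2, suppose that $\mathcal H$ has VC dimension $O(d)$. Up to constants depending only on $\alpha$, for all $n$,*

$$\inf_{R\ \mathrm{valid}}\ \sup_{\mu_0,\mu_1}\mathcal E(R)\ \asymp\ \min\Big\{1,\sqrt{\frac{d\log(1/\pi)}{\pi\min\{n,m\}}}\Big\}.$$

*Proof.* Put $x=dL/(\pi\min\{n,m\})$. By (4.1), $\chi\ge\sqrt{\alpha x}$. If $x\le1$, then $\kappa\le\alpha^{-1/2}$, so $\log(1+\kappa)\asymp\kappa$, and all three terms of the rate are $O(\sqrt x)$. ∎

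**Remark 2.** For $n\asymp m$, the rate reads

$$\frac1{\sqrt{\alpha s}}+\Big(\frac d{\alpha s}\Big)^{2/3}+\sqrt{\frac{\alpha dL}{s}}+\frac{dL}{s}.$$

It tends to zero exactly when $s\gg d\,(1/\alpha+\log(1/\pi))$. The costs of a strict level and of rare outliers thus add rather than multiply.

**Remark 3.** When $n<m$ and $\alpha\to0$, we leave a gap of $\sqrt{\log(1/\rho)}$ in the first term. Algorithm 1 is also not computationally efficient, and it controls the FDP only in expectation. We do not address tail bounds on the FDP.

## 5 Overview of Proof of Theorem 4.2 (Minimax Lower Bound)

It suffices to bound the minimax excess error from below by each term separately, truncated at $1$. The proof has three parts.

- **The term $\sqrt{\rho/\ell}$** (Appendix C.1). One rule meets the constraint with equality. A valid procedure must occasionally decline to use it.
- **The term $(d\rho)^{2/3}$** (Appendix C.2). The best rule takes one point from each of several almost tied pairs. A Lagrangian argument bounds what any procedure can gain from the curvature described in Section 3.
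- **The term $\chi$** (Appendix C.3). Some outliers sit on $d-1$ points hidden among many decoys. FDR control forces the procedure to name a short list of points, and Fano's inequality shows that this list misses many hidden ones.

## Appendix A (Base Learner and Votes)

### A.1 Proof of Lemma 4.3

(a) The function $V$ is concave, piecewise linear, nonnegative and bounded. So $\Gamma(k)=4\min\{V(k),k\}-3k$ is concave, with $\Gamma(0)=0$ and $\Gamma(k)\le k$. It attains its maximum at some point that is at least $K$. Hence it is nondecreasing on $[0,K]$, and $\Gamma(K)\ge0$.

It remains to show $\Gamma(K)\ge2\Gamma(k)-k$. This is clear if $k\le K$ or $\Gamma(k)<0$. Otherwise, concavity gives

$$\Gamma(K)\ge\frac Kk\,\Gamma(k)\ge\frac{\Gamma(k)^2}{k}\ge2\Gamma(k)-k .$$

(b) Neither operation increases $V$. Deleting a point from $B$ lowers $V$ by at most $2$. Adding a point to $T$ raises every $\mathsf c(f)$ by at most $\delta=2m/(n+1)$. Multiplying $f$ by $\alpha k/(\alpha k+\delta)$ restores feasibility, so $\min\{V(k),k\}$ drops by at most $\delta/\alpha$. In total, $\Gamma$ drops by at most $4(2+\delta/\alpha)\le8\rho s$. ∎

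### A.2 Proof of Lemma 4.4

We use two standard facts.

- (Haussler, 1995.) In a subset of $\{0,1\}^N$ with VC dimension at most $d'$, a family with pairwise Euclidean distances above $r\in(0,\sqrt N]$ has at most $e(d'+1)(2eN/r^2)^{d'}$ members.
- (Chaining; van der Vaart and Wellner, 1996, Corollary 2.2.5.) Let $\sigma$ be a vector of independent uniform signs, and let $G\ni0$ be a finite set with packing numbers $P(r)$. Then $\|\max_{g\in G}|\langle\sigma,g\rangle|\|_4\lesssim\int_0^{\mathrm{diam}\,G}\sqrt{\log(1+P(r))}\,dr$.

Let $\sigma_j=1$ if $z_j$ is kept, and $\sigma_j=-1$ otherwise. Let $M_x$ be the maximum of $|\sum_A\sigma_jh(z_j)|$ over those $h\in\mathcal H\cup\{0,1\}$ with $\sum_Ah(z_j)\le x$. This class has VC dimension at most $d+2$. As in the usual localization argument (Massart and Nédélec, 2006), the two facts give

$$\|M_{2^lx}\|_4\lesssim2^{l/2}\sqrt{dx\log(eN/x)}\qquad(0<x\le N,\ l\ge0).$$

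Suppose $\sum_A\bar f_j\le x\le N$, and draw $h$ from the mixture $\hat f$. Then $\sum_A(f_j^+-f_j^-)=2\,\mathbb E\sum_A\sigma_jh(z_j)$. Split this expectation according to the least $l\ge0$ with $\sum_Ah(z_j)\le2^lx$. By Markov's inequality, the $l$-th event has probability at most $2^{1-l}$. Hölder's inequality gives

$$\Big|\sum_A(f_j^+-f_j^-)\Big|\lesssim\sum_{l\ge0}2^{-3l/4}\|M_{2^lx}\|_4\lesssim\sqrt{dx\log(eN/x)} .$$

Applying this separately to the points with $f_j^+>f_j^-$ and to the others yields

$$D\lesssim\sqrt{dx\log(eN/x)}.\tag{A.1}$$

(a) For $l\ge1$, let $A_l=\{j\in A:2^{-l-1}<\bar f_j\le2^{-l}\}$. By (A.1) with $N=|A_l|$ and $x=2^{-l}|A_l|$, this group contributes at most

$$C\sqrt{d\,l\,2^{-l}|A_l|}\lesssim\sqrt{l\,2^{-l/6}}\,\sqrt{d\textstyle\sum_A\omega(\bar f_j)},$$

which is summable in $l$. Points with $\bar f_j=0$ contribute nothing. Points with $\bar f_j>1/2$ are handled in the same way, using $1-\hat f$ and the class of complements.

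(b) Take $x=\sum_A\bar f_j\le y+D$. If $x=0$, then $D=0$. Otherwise, the tangent at $\alpha\pi N$ gives $x\log(eN/x)\le xL+\alpha\pi N$. Since $L\ge1$, (A.1) yields $D^2\lesssim dL(y+D+\alpha\pi N)$. Solve for $D$. ∎

### A.3 Proof of Lemma 4.5

Take any $0<\gamma<\gamma_i$, so that $\sum_j\tau_\gamma(g_j^-)>t_i$. Put

$$A=\{j:\tau_\gamma(g_j^-)>0\},\qquad P=\sum_A\big(\gamma\,\omega(g_j^-)+\gamma^2g_j^-\big),\qquad D=\sum_A|g_j^+-g_j^-| .$$

By (4.2), $t_i<\sum_Ag_j^--P\le t_i+D-P$. Hence $\gamma^2t_i\le P<D$.

If $j\in A$ and $g_j^-\le1/2$, then $g_j^->\gamma^6$, and so $\gamma\,\omega(g_j^-)\ge\gamma^6$. If $g_j^->1/2$, then $\gamma^2g_j^-\ge\gamma^6/2$. Thus $\gamma^6|A|\le2P$. By (3.1) with $\eta=1$,

$$\gamma\sum_A\omega(\bar g_j)\le P+D+2P\le4D .$$

Lemma 4.4(a) now gives $D^2\lesssim dD/\gamma$. Therefore $\gamma^2t_i<D\lesssim d/\gamma$. Let $\gamma\uparrow\gamma_i$. ∎

## Appendix B (Normal Test Points)

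### B.1 Proof of Lemma 4.6

Write $k=\mathbb E\bar k$ and $\Phi_0=\sum_{I_0}f_i^-$.

**The mean of $\Psi_0$.** Let $k_{-i}$ be the bagged mean of $K$ when $X_i$ is deleted from the data. Then $k_i\le k_{-i}\le\bar k$, and $k_{-i}$ is independent of the event $\{i\in I_0\}$. By exchangeability, as in the proof of validity,

$$\mathbb E[\psi_i\mathbf 1_{i\in I_0}]\le\frac\alpha m\,\mathbb E[k_i\mathbf 1_{i\in I_0}]\le\frac qm\,\mathbb Ek_{-i}\le\frac{qk}{m}.$$

Summing over $i$ gives the first claim.

**Mass removed by shrinking.** By continuity in $\gamma$, Step 2 removes exactly $(\sum_jg_j^--t_i)_+$ from the $n+1$ votes. By (4.2) and Lemma 4.4(b), this is at most

$$C\sqrt{dL\,\alpha(\bar k+s)(n+1)/m}+CdL .$$

For $i\in I_0$, exchangeability assigns a share $1/(n+1)$ of the expected removal to $X_i$. Summing over $i$, and using Jensen's inequality and (4.1),

$$\mathbb E(\Phi_0-\Psi_0)\lesssim\sqrt{dL\,\alpha(k+s)m/n}+dLm/n\lesssim\chi(s+k).\tag{B.1}$$

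**The case $\kappa\le8$.** Here $dL\lesssim s\chi$. Apply Lemma 4.4(b) to $A=I_0$ with $N=m$, and use $\mathbb E\Phi_0\le\alpha k+C\chi(s+k)$ and (4.1):

$$\mathbb E\sum_{I_0}|f_i^+-f_i^-|\lesssim\sqrt{dL\,(\mathbb E\Phi_0+\alpha s)}+dL\lesssim\chi(s+k).$$

Together with (B.1), this bounds $\mathbb ED_0$.

**The case $\kappa>8$.** Let $n'=\lceil\kappa m\rceil\le n$. With $T$ the kept reference points of Step 1, put

$$\Xi=\max_{h\in\mathcal H\cup\{0,1\}}\Big(\sum_{i\in I_0}h(X_i)-\frac{n'}n\sum_{z\in T}h(z)\Big).$$

Since $\mathsf c(\hat f)\le\alpha K$, we have $\sum_{I_0}\hat f(X_i)\le\Xi+2\kappa\alpha K$. Since $f_i^+\le2\bar f_i$ and $\alpha\kappa\le\chi$,

$$\mathbb ED_0\le2\,\mathbb E\Xi+4\chi k .$$

Let $T'$ consist of the kept points in a uniformly random set of $n'$ reference points. By Jensen's inequality, replacing $\frac{n'}n\sum_T$ by $\sum_{T'}$ can only increase $\mathbb E\Xi$.

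Condition on $I_0$ and on the pooled multiset of these $n'$ reference points and the normal test points. The roles of the pooled points are then assigned uniformly at random. Fix a trace $h$ containing $a$ pooled points, and let $e^\theta=\kappa/4\ge2$. Give weight $e^\theta$ to each test role, and weight $(1+e^{-\theta})/2\le3/4$ to each reference role. Then

$$\mathbb E\exp\Big\{\theta\Big(\sum_{I_0}h(X_i)-\sum_{T'}h(z)\Big)\Big\}$$

is the mean product of $a$ weights drawn without replacement. The average weight is at most $e^\theta/\kappa+3/4=1$. By Maclaurin's inequality, the display is at most $1$.

By Sauer's lemma there are at most $2+(e(n'+m)/d)^d$ traces. Since $d\le s$ and $\log(m/s)\le L$,

$$\mathbb E\Xi\lesssim\frac{d\log(e\kappa m/d)}{\log\kappa}\lesssim s\chi+d\log\frac{es}d\lesssim s\chi+s(d\rho)^{2/3}.\qquad∎$$

## Appendix C: Proof of Theorem 4.2 (Minimax Lower Bound)

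All instances are supported on finitely many points of the infinite set in Definition 4.1. We specify the expected numbers of normal and outlying test points at each location. The outliers sum to $s$. Whatever remains of the $m'=(1-\pi)m$ expected normal points is placed at a location $x_0$ with no outliers.

The *local rate* of a location is the probability that a test point there is normal. Given the instance and the data, test points are normal independently, with these probabilities. Taking $c_0$ small lets us assume that $s$ and $L$ exceed any fixed constant.

### C.1 The term $\sqrt{\rho/\ell}$

By Appendix C.2, we may assume that $\rho$ is below a small constant.

**Distributions.** Let $\mu_1$ be the point mass at a location $a$. Let $\mu_0(a)=p:=\alpha\pi/(1-q)$ and $\mu_0(x_0)=1-p$. The local rate of $a$ is $q$, so $\beta^*=1$. Note that $np\ge1/\rho$ is large.

Let $N$ be the number of test points at $a$. Its mean is $k=s/(1-q)=mp+s(1-p)$, and $mp=\alpha k$. Let $A$ be the event that $R$ contains none of these points. By Chebyshev's inequality,

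$$\mathcal E(R)\ge\frac{\mathbb E[N\mathbf 1_A]}k\ge\frac{\mathbb P(A)}2-\frac2k.\tag{C.1}$$

**The case $n\ge m$.** Let $S=|I_1|$, $m_0=m-S$ and $v=N-S$. Let $U$ be the number of normal points at $a$ in both samples together. Given $I_1$ and $U$, the normal points are exchangeable, so validity gives $\mathbb E[\mathrm{FDP}\mid S,U]\le\alpha m_0/m$.

Given the data and $S$, which determine $U$, each test point at $a$ is normal with probability $v/N$. So the FDP has conditional mean at least $\mathbf 1_{A^c}\,v/N$. Moreover, $\mathbb E[\mathbf 1_A\,v/N]\le q\,\mathbb P(A)$. For every event $F$ determined by $(S,U)$, it follows that

$$q\,\mathbb P(A)\ge\mathbb E\big[\mathbf 1_F\,(v/N-\alpha m_0/m)\big].$$

Put $\delta=((n+m)p)^{-1/2}$ and

$$F=\{S\le s-\sqrt s,\ \ U\ge(1+\delta)(n+m_0)p\}.$$

The Berry-Esseen theorem, applied to $S$ and then to $U$ given $S$, shows that $\mathbb P(F)\gtrsim1$.

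Given $(S,U)$, the variable $v$ is hypergeometric, with variance at most its mean $\bar v$. Cauchy-Schwarz gives $\mathbb E[v/N\mid S,U]\ge\bar v/(\bar v+1+S)$. On $F$ we have $\bar v\ge(1+\delta)m_0p$ and

$$(1+\delta)m_0p+1+S\le k(1+\alpha\delta)-\sqrt s/2 .$$

Hence, on $F$,

$$\mathbb E[v/N\mid S,U]\ge\frac{\alpha m_0}m\cdot\frac{1+\delta}{1+\alpha\delta-\sqrt s/(2k)}\ge\frac{\alpha m_0}m\big(1+c(\delta+s^{-1/2})\big).$$

Since $\alpha m_0/m\ge q$ on $F$, we get $\mathbb P(A)\gtrsim\delta+s^{-1/2}\gtrsim\sqrt\rho$.

**The case $n<m$.** Put $\delta=(np\log(np))^{-1/2}$, which is of order $\sqrt{\rho/\ell}$. Define a second instance $\mathbb P'$ by $p'=(1+\delta)p$ and $(1-\pi')(1-p')=(1-\pi)(1-p)$. It has the same test distribution, and its local rate at $a$ is $(1+\delta)\alpha(1-\pi')$. Validity therefore forces $\mathbb P'(A)\ge\delta/2$.

Let $U'$ be the number of reference points at $a$. The logarithm of $d\mathbb P'/d\mathbb P$ on the data is at most $\delta(U'-np)/(1-p)$. By Chernoff's bound,

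$$U'\le np'+\sqrt{3np'\log(4/\delta)}$$

outside an event of $\mathbb P'$-probability at most $\delta/4$. Under this inequality the likelihood ratio is bounded by a constant. Thus $\mathbb P(A)\gtrsim\delta$.

In both cases, the term $2/k$ in (C.1) is negligible for large $s$. ∎

### C.2 The term $(d\rho)^{2/3}$

Let $c_1$, and then $c_2$, be small constants chosen below. Put

$$J=\min\{d-1,\lfloor c_2s\rfloor\},\qquad\delta=\tfrac14\min\{1,J\rho\}^{1/3},\qquad w=c_1\delta,$$

$$p_1=4q,\qquad q_0=q+\delta wp_1,\qquad p_0=\frac{q_0-wp_1}{1-w}.$$

Then $0\le p_0\le q_0\le5q/4$ and $p_1(1+\delta)\le1/2$.

**Distributions.** We use one bulk location and $J$ pairs of locations. In pair $j$, an independent uniform sign $\sigma_j$ makes one location good and the other bad. With $y=wk/J$:

| Location | Expected test points | Local rate |
|---|---|---|
| bulk | $(1-w)k$ | $p_0$ |
| good | $y$ | $p_1(1-\delta)$ |
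| bad | $y'$ | $p_1(1+\delta)$ |

If $\alpha n<m$, take $y'=y$, so that $\mu$ does not depend on the signs. Otherwise take $y'=y(1-\delta)/(1+\delta)$, so that $\mu_0$ does not. Choose $k$ so that the outliers sum to $s$. Then $4s/5\le k\le2s$, and at most $s\le m'$ expected normal points are used.

The rule made of the bulk and the good locations has $\mathrm{Fdr}=q$. Hence $s\beta^*\ge(1-q)k$.

**Information bound.** Let $b_j=|\mathbb E[\sigma_j\mid\text{data}]|$. Let $N_j$ be the number of test points in pair $j$, and put $G=\sum_jN_jb_j$.

Flipping one sign swaps two masses. The KL divergence between the resulting laws of the data is $O(\delta^2y\,\alpha n/m)$ in the first case above, and $O(\delta^2y)$ in the second. Both are $O(\delta^2y/(\rho s))=O(c_1)$. Now $\mathbb Eb_j$ is the total variation distance between the laws of the data given $\sigma_j=1$ and given $\sigma_j=-1$. Convexity and Pinsker's inequality give $\mathbb Eb_j\lesssim\sqrt{c_1}$.

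Since $y\gtrsim c_1(s/J)^{2/3}$, a small $c_2$ ensures $y\ge1$, so $\mathbb EN_j^2\lesssim y^2$. By Cauchy-Schwarz,

$$\mathbb EG\lesssim c_1^{1/4}\,wk.\tag{C.2}$$

**Lagrangian bound.** We may remove from $R$ all points at $x_0$ and then, if $R$ is nonempty, add all bulk points. Neither step raises the FDR or lowers the power on these instances, because $x_0$ has local rate $1$ and the bulk has the smallest local rate.

Let $W$ and $Q$ be the means of $|R\cap I_1|$ and of the FDP, given the data and $R$. Let $\zeta$ be the number of bulk test points divided by $1-w$, and put $N=\sum_jN_j$. Set

$$\lambda=\frac{k(1-p_1)}{p_1-q_0},\qquad\text{so that}\qquad 0.8k\le\lambda p_1\le2k,\qquad\lambda q_0\le\frac{(1-q_0)k}2 .$$

We claim that

$$W-\lambda(Q-q_0)\le(1-q_0)\zeta+\frac Ck\big[(\zeta-k)^2+(N+w\zeta)^2\big]+5\delta G.\tag{C.3}$$

If $R=\emptyset$, this follows from $\zeta+(\zeta-k)^2/(2k)\ge k/2$.

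Otherwise put $z=|R|$, $\xi=z-\zeta$ and $G'=\min\{G,z\}$. Then $|\xi|\le\min\{z,N+w\zeta\}$. The conditional mean of $|R\cap I_0|$ is at least $q_0\zeta+p_1\xi-\delta p_1G'$. Substituting,

$$W-\lambda(Q-q_0)\le(1-q_0)\zeta+(1-p_1)\frac{(z-k)\,\xi}z+\delta G'\Big(1+\frac{2k}z\Big).$$

If $z\ge k/2$, this gives (C.3), since $|z-k|\le|\zeta-k|+|\xi|$. If $z<k/2$, then $\zeta<2k/3$, and the last two terms sum to at most $2k\le18(\zeta-k)^2/k$. So (C.3) holds in every case.

**Conclusion.** We have $\mathbb E\zeta=k$, and the bracket in (C.3) has mean $O(k+w^2k^2)$. Also $\mathbb EQ\le q=q_0-\delta wp_1$. With (C.2),

$$\mathbb EW\le(1-q)k-0.8\,\delta wk+C\big(1+w^2k+c_1^{1/4}\delta wk\big).$$

For small $c_1$, the right side is at most $(1-q)k-\delta wk/2+C$. Since $\delta wk\gtrsim s^{1/3}$, the additive constant is negligible. So some choice of signs gives

$$\mathcal E(R)\gtrsim\delta^2\gtrsim\min\{1,d\rho\}^{2/3}.\qquad∎$$

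### C.3 The term $\chi$

Put $y=c_3(s/d)\min\{\chi,1\}$, for a small constant $c_3$.

**Reductions.** By Appendix C.2, there is nothing to prove when $\min\{\chi,1\}\lesssim d\rho$. This covers the case $y<40$.

It also covers the case where $\chi>\sqrt\alpha$ and $\pi>\alpha$. There $L\le2\log(1/\alpha)$, and we distinguish the two values of $\kappa$.

- If $\kappa=n/m$, then $\log(1/\alpha)\le(1+1/(\alpha\kappa))\log(1+\kappa)$, because $\log(1+x)$ increases and $\log(1+x)/x$ decreases. So $\chi\le2d\rho$.
- Otherwise $\chi=\alpha(1+m/n)\kappa^2/\log(1+\kappa)\le\alpha(1+\kappa)^2$, using $m/n\le1/\kappa$ and $\log(1+\kappa)\ge\kappa/(1+\kappa)$. Hence $1+\kappa\ge\alpha^{-1/4}$, and $\chi\le8d/s$.

We may therefore assume that $y\ge40$ and $\pi(\alpha+\min\{\chi,1\})\le2\sqrt{\alpha\pi}$.

**Distributions.** Put

$$J=d-1,\qquad\eta=\frac m{n+m},\qquad\lambda=\frac{qs}J,\qquad\lambda'=\lambda+\eta y,\qquad M=\Big\lfloor\frac{m'}{4J\lambda'}\Big\rfloor .$$

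Then $M\ge\lfloor e^{L/2}/16\rfloor$, so $\log M\ge L/3$.

Take $J$ blocks of $M$ locations each, and choose one location $\theta_j$ uniformly and independently in each block. It has $\lambda$ expected normal test points and $y$ expected outliers. Every other location in the block is a decoy, with $\lambda'$ expected normal test points and no outliers. An anchor location holds the remaining $s-Jy$ expected outliers and no normal points. The rule made of the anchor and the $\theta_j$ is feasible, so $\beta^*=1$.

**KL divergence bound.** Let $\mathbb P$ be the joint law of $\theta$ and the data. Define $\mathbb Q_j$ by giving $\theta_j$ the masses of a decoy under both $\mu$ and $\mu_0$, and balancing at $x_0$. Under $\mathbb Q_j$, the data are independent of $\theta_j$. The location $x_0$ has mass at least $1/2$ under all these laws.

The divergence is a sum of terms $a\log(a/b)-a+b$, where $a,b$ are the expected counts of a location in one of the two samples. Each term is at most $(a-b)^2/b$, and at most $(a-b)\log(a/b)$ when $a\ge b$. The terms for $x_0$ are at most twice the bounds used for $\theta_j$. With $\kappa'=\min\{n/m,(1-\eta)y/\lambda\}$, this gives

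$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_j)\lesssim(1-\eta)y\log\Big(1+\frac{(1-\eta)y}{\lambda'}\Big)+\frac nm\cdot\frac{(\eta y)^2}{\lambda'}\le y\log(1+\kappa')+y\min\{1,\kappa'\}.$$

If $\kappa=n/m$, then $\kappa'\le\kappa$. Otherwise $\kappa'\le2c_3\kappa^2/\log(1+\kappa)\le\kappa(1+\kappa)$. In both cases $\log(1+\kappa')\le2\log(1+\kappa)$, and so

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_j)\lesssim c_3L.\tag{C.4}$$

**Reduction to a short list.** Let $\mathcal L_j$ be the set of locations in block $j$ at which $R$ contains at least $(\lambda+y)/4$ points. Let $N_j$ be the number of test points at $\theta_j$. By the Markov and Chebyshev inequalities, with probability at least $0.7$,

$$\mathrm{FDP}\le5q,\qquad|I_1|\le2s,\qquad\sum_jN_j\le20J(\lambda+y).$$

Since $5q\le1/2$, on this event $|R\cap I_0|\le20qs=20J\lambda$. So $R$ has at most $40J(\lambda+y)$ points in the blocks, and $\sum_j|\mathcal L_j|\le160J$. It follows that

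$$\frac1J\sum_j\mathbb P\big(|\mathcal L_j|>\sqrt M\big)\le0.3+\frac{160}{\sqrt M}\le0.35 .$$

The event $F_j=\{\theta_j\in\mathcal L_j,\ |\mathcal L_j|\le\sqrt M\}$ has $\mathbb Q_j$-probability at most $M^{-1/2}$. By Fano's inequality and (C.4), for small $c_3$,

$$\mathbb P(F_j)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_j)+\log2}{\log\sqrt M}\le0.05 .$$

**Conclusion.** Chebyshev's inequality and $y\ge40$ give $\mathbb P(N_j<(\lambda+y)/2)\le0.1$. So, on average over $j$, with probability at least $1/2$ the procedure leaves at least $(\lambda+y)/4$ points at $\theta_j$ unflagged. Each of them is an outlier with probability $y/(\lambda+y)$. The expected number of missed outliers is therefore at least $Jy/8$, and for some choice of $\theta$,

$$\mathcal E(R)\ge\frac{Jy}{8s}\gtrsim\min\{\chi,1\}.\qquad∎$$
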